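# Diluted Wishart matrices conditioned on a bounded top eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J=X^TX$, where $X$ is a large $N\times M$ matrix with independent entries, finite connectivity $q$ and positive bounded weights $K$. Its top eigenvalue typically diverges. We prove that it stays below a fixed level $\lambda$ with probability $\exp[-\sqrt{NM}(\Phi(\lambda)+o(1))]$, at every continuity point of a rate function $\Phi$. We express $\Phi$ through the acceptance rates of a population dynamics with rejection, optimised over its fixed points in a vanishing external field. The rate function is continuous if the weights have a density. For 0/1 matrices its jumps are dense in $[2+\sqrt5,\infty)$. For large fixed $q$, and weights with a density bounded above and below on an interval $(0,\kappa]$, the conditioned ensemble has two phases. If $\lambda$ exceeds $q^2\langle K\rangle^2$ by a fixed factor, the top eigenvector is localised. If $\lambda$ is smaller by a fixed factor, an eigenvector with macroscopic overlap with the flat vector appears within $O(1/M)$ of $\lambda$.

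## 1. Introduction

Many data sets are both large and mostly empty: a document contains few of the words of a language, and a customer buys few of the items in a catalogue. A natural null model is an $N\times M$ matrix $X$ with independent entries and a finite mean number of nonzero entries per row and column. The top eigenpair of the diluted Wishart matrix $J=X^TX$ is then the benchmark for a leading principal component.

In this model, rare rows and columns with many entries drive the top eigenvalue $\lambda_1$ to infinity. Budnick et al. [1] remove them by capping the degrees. They derive replica equations containing a parameter $\lambda$, and solve them by population dynamics. They retain the one value of $\lambda$ at which the fields neither explode nor die out. They also note that certain positivity constraints must be enforced while the algorithm runs.

The caps serve only to keep $\lambda_1$ bounded. We ask what happens if this is imposed directly, by conditioning the uncapped matrix on $\lambda_1<\lambda$. **How unlikely is this event, and does a delocalised leading eigenvector come back?**

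The answers involve what the algorithm of [1] discards: the updates that violate the constraints, and the other values of $\lambda$. For positive bounded weights, we show that the acceptance rates of a modified algorithm determine the exponential cost of the conditioning. At large connectivity, and under a regularity assumption on the weights, we show that a delocalised eigenvector appears at the top of the spectrum when $\lambda$ is a fixed factor below the dense-limit eigenvalue of [1]. It does not appear when $\lambda$ is a fixed factor above.

Section 2 reviews earlier work and Section 3 states the results. Section 4 derives the rate function, and Section 5 studies the leading eigenvectors. Section 6 returns to population dynamics, Section 7 treats the dense limit, and Section 8 concludes. Two technical estimates are proved in the appendices.

## 2. Literature review

For dense Wishart matrices, the probability of an atypically small top eigenvalue was computed by Coulomb gas methods in [2]. Replicas also give access to large deviations of $\lambda_1$, if the product of replica number and inverse temperature is kept finite [3]. This approach was recently applied to the right tail of matrices with a fixed fraction of zero entries [4].

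At finite connectivity, the known lower tails concern levels comparable with the typical, diverging, value of $\lambda_1$. They are determined on a doubly logarithmic scale [5, 6]. When the connectivity diverges fast enough, the lower tail of an unweighted graph is produced by uniformly lowering the edge density [5, 7].

Bordenave and Caputo [8] proved a large deviation principle for the local structure of sparse graphs. Pérez Castillo and Metz [9] used replicas to study large deviations of the fraction of eigenvalues of a diluted Wishart matrix below a threshold. Neither determines our rate: $\lambda_1$ is not continuous in the local topology, and a fraction of eigenvalues does not see an outlier. To our knowledge, the rate at fixed level and finite connectivity has not been obtained before. Population dynamics for typical top eigenpairs is discussed in [1, 10], and its difficulties with localised eigenvectors in [11].

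We use several established ideas. Reweighted cavity equations for large deviations appear in Rivoire's work [12]. Our upper bound follows the Aizenman–Sims–Starr scheme [13], and our lower bound uses the colouring of edges by neighbourhoods from [8]. We also use Wegner's averaging over weights [14] and the Penrose–Onsager criterion for condensation [15].

## 3. Formulation of the problem

Fix $\alpha,q,\kappa>0$ and a probability law $p$ on $(0,\kappa]$. Averages over $K\sim p$ are written $\langle\cdot\rangle$. Let $N=\lfloor\alpha n\rfloor$ and $M=\lfloor n/\alpha\rfloor$, with $n\to\infty$. The entries of $X$ are independent. Each is zero with probability $1-q/n$, and is otherwise drawn from $p$. The limiting mean degrees of rows and columns are $q_{\rm r}=q/\alpha$ and $q_{\rm c}=\alpha q$. We write $\bullet$ for either side and $\circ$ for the other.

The eigenvalues of $J$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\mathbf v_k$, and we take $\mathbf v_1$ nonnegative. Fix $\lambda=s^2$ with $s>0$. We call $X$ *admissible* if $\lambda_1<\lambda$, and write $\mathbb Q$ for the law conditioned on this event.

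A *mark* is a pair $(g,u)$ with $g>0$ and $u\ge0$. Let $\pi=(\pi_{\rm r},\pi_{\rm c})$ be two laws of marks, and let $\eta\ge0$ be an external field. A *proposal* on side $\bullet$ draws independently $d\sim\mathrm{Poisson}(q_\bullet)$, weights $K_\ell\sim p$ and marks $(g_\ell,u_\ell)\sim\pi_\circ$, and sets

$$\omega=s-\sum_{\ell=1}^dK_\ell^2g_\ell,\qquad h=\eta+\sum_{\ell=1}^dK_\ell u_\ell,\qquad (g,u)=\Big(\frac1\omega,\frac h\omega\Big).\tag{1}$$

At $\eta=0$ these are the uncapped updates of [1], whose column and row variables are $(s\omega,sh)$ and $(\omega/s,h)$. We accept the proposal with probability

$$\psi=\mathbb 1\{\omega>0\}\,e^{-h^2/\omega},\tag{2}$$

and let $a_\bullet=\mathbb E\psi$. We call $\pi$ a *fixed point* if, on both sides, accepted marks have law $\pi_\bullet$.

For independent $(g,u)\sim\pi_{\rm r}$, $(g',u')\sim\pi_{\rm c}$ and $K\sim p$, put

$$\psi_{\rm e}=\mathbb 1\{K^2gg'<1\}\,e^{-\mathcal E},\qquad \mathcal E=\frac{2Kuu'+K^2(g'u^2+gu'^2)}{1-K^2gg'},\tag{3}$$

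and $a_{\rm e}=\mathbb E\psi_{\rm e}$. The three acceptance rates define

$$\mathcal B(\pi)=\alpha\log a_{\rm r}+\alpha^{-1}\log a_{\rm c}+q(1-a_{\rm e}).\tag{4}$$

**Theorem 1.** *For every $\eta>0$, fixed points exist and $\mathcal B$ attains its maximum over them. The limit*

$$\Phi(\lambda)=-\lim_{\eta\downarrow0}\ \max_{\pi\text{ fixed point}}\mathcal B(\pi)\tag{5}$$

*exists and is non-increasing in $\lambda$. At each continuity point of $\Phi$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb P(\lambda_1<\lambda)=-\Phi(\lambda).$$

*If $p$ has a density, $\Phi$ is continuous. If $K\equiv1$, it jumps at the squared spectral radius of every finite tree with at least one edge.*

Shearer [16] showed that spectral radii of trees are dense in $[(2+\sqrt5)^{1/2},\infty)$, so these jumps are dense in $[2+\sqrt5,\infty)$.

The next two theorems need the following assumption, which covers the uniform weights of [1].

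**(D)** $p$ has a density with values in $[1/D,D]$ on $(0,\kappa]$.

**Theorem 2.** *Assume (D) and fix $\theta>0$ with $\theta\ne\langle K\rangle$. Let $\lambda=\theta^2q^2$, where $q\ge q_0(\theta,\alpha,p)$ is fixed.*

*(a) If $\theta>\langle K\rangle$, there is a constant $C$ such that, for $0<\delta<1/2$,*

$$\limsup_{n\to\infty}\ \mathbb E_{\mathbb Q}\sum_{\lambda_k>\lambda-\delta}\frac{(\mathbf 1^T\mathbf v_k)^2}{M}\le C\delta\log\frac1\delta .$$

*Moreover, in $\mathbb Q$-probability, $\lambda_1\to\lambda$ and the empirical law of the components of $\sqrt M\mathbf v_1$ converges to a point mass at zero.*

*(b) If $\theta<\langle K\rangle$, then for every $\epsilon>0$ there is $L$ such that, for large $n$ and with $\mathbb Q$-probability at least $1-\epsilon$, some $k\le L$ satisfies*

$$\lambda-\lambda_k\le L/M\qquad\text{and}\qquad(\mathbf 1^T\mathbf v_k)^2\ge M/L .$$

**Theorem 3.** *Under the assumptions of Theorem 2:*

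*(a) If $\theta>\langle K\rangle$, then $\Phi(\lambda)=-\mathcal B(\pi)$ for a fixed point with $\eta=0$ and $u\equiv0$.*

*(b) If $\theta<\langle K\rangle$, no sequence of fixed points with fields $\eta\downarrow0$ has $u\to0$ in probability on both sides.*

We repeatedly use Harris's inequality [17]: events that are decreasing in the entries of $X$ are positively correlated. We also use Mecke's formula for a Poisson process $\mathcal N$ of intensity $\nu$, namely $\mathbb E\sum_{z\in\mathcal N}F(z,\mathcal N\setminus z)=\int\mathbb EF(z,\mathcal N)\,\nu(dz)$.

## 4. Cavity analysis of the rate function

The proof of (5) has five steps. We soften the constraint, and bound the resulting partition function from above by adding rows and columns. For the lower bound, we turn a fixed point into a random tree, count the matrices that locally resemble this tree, and repair them so that they become admissible. A final subsection treats continuity and jumps.

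### 4.1 Softening the constraint

Let $A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ be the weighted adjacency matrix on rows and columns. For $\eta>0$, put

$$\Lambda(A)=\eta^2\sum_{k\ge0}\frac{\mathbf 1^TA^k\mathbf 1}{s^{k+1}},\qquad Z_n=\mathbb Ee^{-\Lambda(A)}.\tag{6}$$

By the Perron–Frobenius theorem, $\Lambda$ is finite exactly when $X$ is admissible. In that case $G=(s-A)^{-1}$ has nonnegative entries, increasing in those of $A$, and $\Lambda=\eta^2\mathbf 1^TG\mathbf 1$. We give the vertex $x$ the mark $(g_x,u_x)=(G_{xx},\eta(G\mathbf 1)_x)$. The pair of empirical laws of these marks is denoted by $\hat\pi$.

**Proposition 4.** *For $\eta>0$, $\lim n^{-1}\log Z_n$ exists and is the maximum of $\mathcal B$ over fixed points.*

This implies the first part of Theorem 1. Indeed, $Z_n$ is monotone in $\eta$ and $s$, and $Z_n\le\mathbb P(\lambda_1<\lambda)$. At a higher level $s'>s$, we have $\Lambda\le\eta^2(N+M)/(s'-s)$ on $\{\lambda_1\le\lambda\}$. Hence

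$$-\Phi(\lambda)\le\liminf\tfrac1n\log\mathbb P(\lambda_1<\lambda)\le\limsup\tfrac1n\log\mathbb P(\lambda_1\le\lambda)\le-\Phi(\lambda+).\tag{7}$$

### 4.2 Adding rows and columns

Write $Z(N,M,z)$ for the expectation in (6) when entries are nonzero with probability $z$, where $nz\to q$. Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $e^{-\Lambda}$.

The zero matrix gives $Z\ge e^{-Cn}$. So $\Lambda=\eta\sum_xu_x\le(C+1)n$ with high tilted probability. Since $1/s\le g_x\le u_x/\eta$, the pair $\hat\pi$ then lies in a fixed compact set. Also $\sum_{x,y}G_{xy}=O(n)$, so $G_{xy}\to0$ in probability for two uniformly chosen vertices.

Add to $A$ a symmetric nonnegative matrix $B$ supported on a vertex set $S$. The resolvent expansion gives

$$\Lambda(A+B)-\Lambda(A)=\sum_{k\ge0}u_S^TB(G_SB)^ku_S .\tag{8}$$

The right side is a continuous $[0,\infty]$-valued function of nonnegative $G_S,B$ and positive $u_S$. Indeed, it is lower semicontinuous, and a Perron vector shows that it is finite only when $G_SB$ has spectral radius below one. A new vertex is covered by first adding it as an isolated vertex.

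If $G_S$ is diagonal, a new row or column multiplies $e^{-\Lambda}$ by $\psi$, and a new edge multiplies it by $\psi_{\rm e}$. Disjoint insertions give the product of these factors. Therefore, for fixed $j,k$ and $b_n\to b\ge0$,

$$\frac{Z(N+j,M+k,z)}{Z(N,M,z)}=\tilde{\mathbb E}\,a_{\rm r}^ja_{\rm c}^k+o(1),\qquad
\frac{Z(N,M,z+b_n/n^2)}{Z(N,M,z)}=\tilde{\mathbb E}\,e^{-b(1-a_{\rm e})}+o(1).\tag{9}$$

The rates here are evaluated at $\hat\pi$. They are continuous in $\hat\pi$, and $a_\bullet\ge e^{-q_\bullet-\eta^2/s}$.

Next, $\hat\pi$ is nearly a fixed point. For bounded Lipschitz $f$, use a column proposal to define the bounded continuous function

$$R_f(\pi)=\mathbb E[\psi f(g,u)]-a_{\rm c}\int f\,d\pi_{\rm c}.$$

Let primes refer to the matrix with one more column, $y$. Since columns are exchangeable,

$$\mathbb E\Big[e^{-\Lambda'}R_f(\hat\pi')\Big(f(g_y',u_y')-\int f\,d\hat\pi'_{\rm c}\Big)\Big]=0 .$$

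Divide by $Z(N,M,z)$. The event $\Lambda'-\Lambda>\sqrt n$ contributes $o(1)$. On its complement the old marks change by $O(\sqrt n)$ in total, because $G'\ge G$ entrywise. We may therefore replace $\hat\pi'$ by $\hat\pi$.

By the Schur complement formula, the new mark and the factor $e^{\Lambda-\Lambda'}$ are given by (1) and (2), up to negligible off-diagonal entries of $G$. Averaging over the new column gives $\tilde{\mathbb E}R_f(\hat\pi)^2\to0$. The same holds for rows. By compactness, our compact set contains fixed points, and $\hat\pi$ approaches them in probability. Let $\mathcal B^*$ be the maximum of $\mathcal B$ over these fixed points.

Fix an integer $L$ and apply (9) with $z=q/(n+L)$. The first ratio has numerator $Z_{n+L}$ for some bounded $j\ge\alpha L-1$ and $k\ge L/\alpha-1$. The second has numerator $Z_n$, with $b=qL$. Since

$$a_{\rm r}^ja_{\rm c}^k\le Ce^{L\mathcal B}e^{-qL(1-a_{\rm e})}$$

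with $C$ independent of $L$, we get $\limsup Z_{n+L}/Z_n\le Ce^{L\mathcal B^*}$. Telescoping and letting $L\to\infty$ gives $\limsup n^{-1}\log Z_n\le\mathcal B^*$.

It remains to prove $\liminf n^{-1}\log Z_n\ge\mathcal B(\pi)$ for every fixed point $\pi$.

### 4.3 The tree of a fixed point

Draw an accepted proposal, and regard its inputs as the children of a root $o$. For each child, draw an accepted proposal conditioned to output that child's mark, and continue. This defines laws $\Pi_{\rm r},\Pi_{\rm c}$ on marked weighted trees. The law $\Pi_\bullet$ has density $\psi/a_\bullet$ with respect to the law $P_\bullet$ of a root with a Poisson number of independent $\Pi_\circ$-subtrees. Put

$$a_{\rm e}\Pi_{\rm e}=\psi_{\rm e}\cdot(\Pi_{\rm r}\otimes p\otimes\Pi_{\rm c}),\qquad \mathbb E^\star=\alpha\,\mathbb E_{\Pi_{\rm r}}+\alpha^{-1}\mathbb E_{\Pi_{\rm c}} .$$

Terms carrying a factor $a_{\rm e}$ are read as zero if $a_{\rm e}=0$. The root degree has all moments under $\mathbb E^\star$. So do $g_o$ and $u_o$, because $\eta g_o\le u_o\le h^2/(\eta\omega)$.

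Direct calculation shows that adding one input to a proposal multiplies $\psi$ by $\psi_{\rm e}$, evaluated at the old output and the new input. Mecke's formula therefore gives, for $F\ge0$,

$$\alpha\,\mathbb E_{\Pi_{\rm r}}\sum_\ell F(T\setminus T_\ell,K_\ell,T_\ell)=qa_{\rm e}\mathbb E_{\Pi_{\rm e}}F=\alpha^{-1}\mathbb E_{\Pi_{\rm c}}\sum_\ell F(T_\ell,K_\ell,T\setminus T_\ell).\tag{10}$$

Here $T_\ell$ is the $\ell$-th subtree, and the root mark of $T\setminus T_\ell$ is recomputed from (1).

We claim that *the marks are functions of the weighted tree*. Let $A$ now be the adjacency matrix of the tree. For $y\neq o$, let $\bar y$ be its parent and $K_y$ the weight between them. Define $U_o=u_o$ and $U_y=u_y+g_yK_yU_{\bar y}$. Then (1) gives $(s-A)U=\eta\mathbf 1$. The minimal nonnegative solution $U^0=\eta\sum_kA^k\mathbf 1/s^{k+1}$ satisfies $U^0\le U$, and

$$\eta(U_o-U_o^0)=\sum_\ell K_\ell(U_o^0U_\ell-U_oU_\ell^0).$$

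At the two ends of an edge, $U$ takes the values

$$\frac{u+gKu'}{1-K^2gg'}\qquad\text{and}\qquad\frac{u'+g'Ku}{1-K^2gg'},$$

whichever end is the root. The summand above is thus antisymmetric. Both $\sum_\ell K_\ell U_o^0U_\ell$ and $\sum_\ell K_\ell U_oU^0_\ell$ are at most $su_o^2$, which is integrable. By (10), the sum has $\mathbb E^\star$-mean zero. Hence $u_o=U_o^0$.

Similarly, put $\Gamma_o=g_o$ and $\Gamma_y=g_yK_y\Gamma_{\bar y}$. Then $(s-A)\Gamma=\delta_o$, so $\Gamma\ge\Gamma^0:=\sum_kA^k\delta_o/s^{k+1}$. Iterating (1) gives

$$\eta\sum_y\Gamma_y\le u_o=\eta\sum_y\Gamma_y^0 .$$

Thus $g_o=\Gamma_o^0$. This proves the claim at the root. It holds at all vertices, since the laws of subtrees are absolutely continuous with respect to $\Pi_{\rm r}$ or $\Pi_{\rm c}$.

Finally, $h^2/\omega=\eta u_o+\sum_\ell K_\ell U_ou_\ell$ at the root. On an edge with end values $U,U'$, we have $\mathcal E=K(Uu'+U'u)$. By (10),

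$$\mathbb E^\star[h^2/\omega]-qa_{\rm e}\mathbb E_{\Pi_{\rm e}}\mathcal E=\eta\,\mathbb E^\star u_o .\tag{11}$$

### 4.4 Counting matrices with given neighbourhoods

Fix $k$, and round the weights up to multiples of $2^{-k}$. We use three notions.

- The *type* of a rooted tree records its first $k$ generations with rounded weights. A vertex with more than $k$ children is flagged and its descendants are omitted. There are finitely many types.
- The *star* $\mathbf d=(d_{b,\tau})$ of a vertex counts its neighbours with rounded weight $b$ and subtree type $\tau$.
- The *colour* $\zeta=(\tau,b,\tau')$ of an edge records its rounded weight and the types on its two sides.

On a graph, these notions refer to the universal cover. A star determines the colour of each incident edge.

Let $\sigma_\bullet$ and $P^k_\bullet$ be the laws of the root star under $\Pi_\bullet$ and $P_\bullet$. Let $\sigma_{\rm e}$ and $\mu$ be the laws of the colour under $\Pi_{\rm e}$ and $\Pi_{\rm r}\otimes p\otimes\Pi_{\rm c}$. By (10), the measures $\alpha\sigma_{\rm r}$ and $\alpha^{-1}\sigma_{\rm c}$ are *balanced*: each carries $qa_{\rm e}\sigma_{\rm e}(\zeta)$ half-edges of colour $\zeta$.

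They can be approximated by balanced rational measures of finite support, with convergence of means and relative entropies. To see this, restrict them to a large finite set. The small imbalance lies in the finite-dimensional span of the colour-count vectors of stars of positive mass. Correct it on a fixed spanning family, and use that the balance equations are homogeneous with integer coefficients. For large $n$, we can thus assign stars $\mathbf d_x$ to the vertices, with nearly the right frequencies and with exactly the same number $m_\zeta$ of half-edges of colour $\zeta$ on both sides. Leftover vertices receive the empty star, which has positive mass.

Pair the half-edges within each colour. Induction on the depth shows that the resulting multigraph has exactly the assigned colours and stars. Different assignments therefore give disjoint events.

Consider the Poisson multigraph with edge intensity $(q/n)\,p(dK)$ for each row–column pair. Let $p_b$ be the probability of rounded weight $b$. The probability of a given assignment is

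$$e^{-qNM/n}\prod_\zeta\Big(\frac{qp_b}{n}\Big)^{m_\zeta}m_\zeta!\ \prod_x\frac1{\mathbf d_x!}
=e^{qn+O(1)}\prod_\zeta\frac{m_\zeta!}{(nq\mu(\zeta))^{m_\zeta}}\prod_xP^k_\bullet(\mathbf d_x),$$

where $\mathbf d!=\prod d_{b,\tau}!$. Sum over assignments with the given frequencies and apply Stirling's formula. Up to an arbitrarily small error in the exponent, we obtain an event of probability $e^{n\Sigma_k}$, where

$$\Sigma_k=q(1-a_{\rm e})+qa_{\rm e}\big[\log a_{\rm e}+H(\sigma_{\rm e}|\mu)\big]-\alpha H(\sigma_{\rm r}|P_{\rm r}^k)-\alpha^{-1}H(\sigma_{\rm c}|P_{\rm c}^k)$$

and $H$ denotes relative entropy.

Coarsening lowers relative entropy, so $H(\sigma_\bullet|P_\bullet^k)\le-\log a_\bullet-\mathbb E_{\Pi_\bullet}[h^2/\omega]$. As $k$ increases, the colours refine and determine the weighted trees, hence also the marks by Section 4.3. Thus $H(\sigma_{\rm e}|\mu)$ increases to $-\log a_{\rm e}-\mathbb E_{\Pi_{\rm e}}\mathcal E$. With (11), this gives

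$$\liminf_{k\to\infty}\Sigma_k\ge\mathcal B(\pi)+\eta\,\mathbb E^\star u_o .\tag{12}$$

On our event there are about $qa_{\rm e}n$ edges. Comparing (12) with the Poisson lower tail gives a bound needed later:

$$\mathcal B(\pi)\le-\tfrac q2(1-a_{\rm e})^2 .\tag{13}$$

### 4.5 Restoring admissibility

Fix a small $\delta>0$. With $\bar A$ the matrix of rounded weights, let $f=\sum_{j<\ell}\bar A^j\mathbf 1/s^{j+1}$. Then

$$(s-\bar A)f=\mathbf 1-(\bar A/s)^\ell\mathbf 1 .$$

Call $x$ *good* if $((\bar A/s)^\ell\mathbf 1)_x\le\delta$, if $f_x\le L$, and if all degrees within distance $\ell$ are at most $k$. Put $f'_x=f_x$ at good vertices and $f'_x=1/s$ at the other, *bad*, vertices. For $k>\ell$, both goodness and $f'_x$ are determined by the star of $x$.

On the tree, the series defining $U_o^0=u_o$ converges. By dominated convergence, we can choose $\ell$ and $L$ so that, for all large $k$,

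$$\mathbb E^\star[d;\ o\text{ bad}]<\delta/2,\qquad \eta\,\mathbb E^\star f'_o<\mathbb E^\star u_o+\delta .$$

Take a multigraph from the event of Section 4.4. Given its stars, it is a uniform pairing within each colour, with bounded degrees. It therefore has $O(1)$ parallel edges on average. With high conditional probability, at most $\delta n$ edges are parallel or touch a bad vertex.

Any subgraph $A'$ without these edges satisfies $(s-A')f'\ge(1-\delta)\mathbf 1$. Iterating this inequality gives

$$\Lambda(A')\le\frac{\eta^2}{1-\delta}\sum_xf'_x\le n\big(\eta\,\mathbb E^\star u_o+O(\delta)\big).$$

Now delete each edge independently with probability $\delta$. All the offending edges disappear with probability at least $\delta^{\delta n}$. Unconditionally, the result is a Poisson multigraph with parameter $q(1-\delta)$. On simple graphs, the law of $X$ is at least $e^{-q\delta n-O(1)}$ times this law. Therefore

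$$\liminf\tfrac1n\log Z_n\ge\Sigma_k-\eta\,\mathbb E^\star u_o-O(\delta\log(1/\delta)).$$

Letting $k\to\infty$ and then $\delta\to0$, (12) proves Proposition 4. ∎

### 4.6 Continuity and jumps

Suppose $p$ has a density, and let $p^\epsilon$ be the law of $(1-\epsilon)K$. The common part $p\wedge p^\epsilon$ has mass $1-\tau$, where $\tau\to0$ as $\epsilon\to0$.

Consider the ensemble whose nonzero entries have the sub-probability law $(q/n)(p\wedge p^\epsilon)$. The law of $X$ is at least $e^{-q\tau n-O(1)}$ times its law. This ensemble can also be obtained by erasing entries of $(1-\epsilon)X$. Hence

$$\mathbb P(\lambda_1<(1-\epsilon)^2\lambda)\ge e^{-q\tau n-O(1)}\,\mathbb P(\lambda_1<\lambda)$$

for every $\lambda$, and $\Phi$ is continuous.

**Lemma 5.** *Suppose that some finite tree, with independent weights from $p$, has squared spectral radius in $[\lambda_-,\lambda_+]\subset(0,\infty)$ with positive probability. Then $\mathbb P(\lambda_1<\lambda_-)\le e^{-cn}\,\mathbb P(\lambda_1\le\lambda_+)$ for some $c>0$ and all large $n$.*

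*Proof.* By Harris's inequality, given $\lambda_1<\lambda_-$, there are $\beta n$ empty rows and $\beta n$ empty columns with probability at least $1/2$, for some $\beta>0$. Plant $j$ disjoint copies of the tree on them, with weights in the stated event. The new matrix has $\lambda_1\le\lambda_+$. It determines the old one, which is recovered by erasing the components of squared spectral radius at least $\lambda_-$.

If the tree has $m$ vertices and $jm\le\beta n/2$, summing over the plantings multiplies the probability by at least

$$\frac{(c_1n^m)^j}{j!}\Big(\frac qn\Big)^{(m-1)j}\ge\Big(\frac{c_2n}{j}\Big)^j .$$

Take $j$ to be a small multiple of $n$. ∎

For $K\equiv1$, take $\lambda_-=\lambda_+$ to be the squared spectral radius of the tree. Applying (7) on either side of this value shows that $\Phi$ jumps there. This completes the proof of Theorem 1. ∎

## 5. Leading eigenvectors of the conditioned ensemble

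### 5.1 The localised phase

Above the threshold, the conditioning is very cheap.

**Lemma 6.** *Let $p$ be any law on $(0,\kappa]$, let $\theta>\langle K\rangle$ and let $C>0$. For large $q$, and then all large $n$, $\mathbb P(\lambda_1<\theta^2q^2)\ge\exp(-ne^{-Cq})$.*

*Proof.* Choose $\theta'\in(\langle K\rangle,\theta)$. Call a vertex *heavy* if its total weight exceeds $\theta'q_\bullet$. The number of heavy neighbours of a vertex is asymptotically Poisson, with mean exponentially small in $q$. So, for a large constant $L$, a given vertex has degree at most $Lq$ and at most $L$ heavy neighbours with probability at least $1-e^{-2Cq}$.

These events are decreasing, so they all hold with probability at least $\exp(-ne^{-Cq})$. In that case, split $X$ into its heavy rows, the rest of its heavy columns, and the remainder. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus $\|X\|\le2\kappa L\sqrt q+\theta'q<\theta q$. ∎

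The main estimate says that a law of marks with few rejections has a small response to the field. It is proved in Appendix A.

**Lemma 7.** *Assume (D), $\theta>\langle K\rangle$ and $c>0$, and let $q$ be large. Take any level $s\in[\theta q,\theta q+1]$ and field $\eta>0$. Suppose that $\int u\,d\pi_\bullet<\infty$ and that, on both sides, the proposals (1) satisfy*

$$(1-e^{-cq})\,\pi_\bullet(\cdot)\le\mathbb P\big(\omega>0,\ (1/\omega,h/\omega)\in\cdot\,\big).\tag{14}$$

*Then, for $0<\delta<1/2$,*

$$\pi_\bullet(g>1/\delta)\le C\delta,\qquad\int_{g\le1/\delta}u\,d\pi_\bullet\le C\eta\log\frac1\delta,$$

*where $C$ does not depend on $s,\eta,\delta$ or $\pi$.*

*Proof of Theorem 2(a).* Define the marks of admissible matrices at level $s+\delta$, with $\eta=1$. Then $\|G\|\le1/\delta$. It follows that $g_x\le1/\delta$, that $\sum u_x^2=O(n)$, and that $G_{xy}$ is negligible for random pairs.

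Deleting a column $y$ lowers the entries of $G$ by a total of $u_y^2/g_y\le(s+\delta)u_y^2$. This has bounded conditional mean, by exchangeability. So deleting one or two specified columns changes $\hat\pi$ by $o(1)$ in conditional probability.

Let $\pi$ lie in the support of a subsequential limit law of $\hat\pi$ under $\mathbb Q$. We verify (14) for columns; rows are treated identically. Let $F\ge0$ be a continuous bump function around $\pi$, and put $Z_F=\mathbb E[F(\hat\pi);\text{admissible}]$. This is at least a constant times $\mathbb P(\lambda_1<\lambda)$. Let $Z_F^+$ be the same quantity with $M+1$ columns.

The $d_1$ nonzero entries of the first column can be shared between that column and a new one in $2^{d_1}$ ways. This operation is injective. It preserves admissibility, since it lowers $XX^T$ entrywise, and it multiplies the probability weight by $(1-q/n)^N\to e^{-q_{\rm c}}$. By exchangeability and the stability of $\hat\pi$,

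$$Z_F^+\ge e^{-q_{\rm c}}\,\mathbb E\Big[F(\hat\pi)\frac1M\sum_j2^{d_j}\mathbb 1\{d_j\le4q_{\rm c}\};\ \text{admissible}\Big]-o(Z_F).$$

By Hoeffding's inequality, the average over $j$ exceeds $e^{q_{\rm c}}\mathbb P(\mathrm{Poisson}(2q_{\rm c})\le4q_{\rm c})-1$, except with probability $\exp(-2^{-8q_{\rm c}}M)$. This probability is $o(Z_F)$ by Lemma 6. Thus $Z_F^+\ge(1-e^{-cq})Z_F$ for large $n$, with $c=c(\alpha)>0$.

Now let $f\ge0$ be continuous with compact support. In the matrix with $M+1$ columns, use exchangeability to replace $\int f\,d\hat\pi_{\rm c}$ by the value of $f$ at the last column. Then require only that the first $M$ columns be admissible and that $\omega>0$. This gives

$$\mathbb E^+\Big[F\int f\,d\hat\pi_{\rm c};\ \text{admissible}\Big]\le\mathbb E\Big[F\,\mathbb E_{\hat\pi}[f(g,u);\omega>0];\ \text{admissible}\Big]+o(Z_F),$$

where $\mathbb E_{\hat\pi}$ averages over a column proposal. Dividing by $Z_F$ and shrinking the support of $F$ proves (14).

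Lemma 7 and the uniform integrability of the $u_x$ now give

$$\limsup\mathbb E_{\mathbb Q}\,\frac1M\sum_{j}u_j\le C\log\frac1\delta,$$

where the sum runs over columns. Since $\sum_ju_j\ge(s+\delta)\,\mathbf 1^T((s+\delta)^2-J)^{-1}\mathbf 1$, the stated bound follows.

Lemma 5, applied to a star with enough leaves, gives $\lambda_1\to\lambda$ under $\mathbb Q$. Hence $\|\mathbf v_1\|_1=\mathbf 1^T\mathbf v_1=o(\sqrt M)$ in probability, which proves the last assertion. ∎

### 5.2 The condensed phase

From now on $G=(s-A)^{-1}$ again, and $C_0=8\kappa D\max(\alpha,\alpha^{-1})/\theta$. The following estimate is proved in Appendix B.

**Lemma 8.** *Assume (D) and $s=\theta q\ge2$. Condition $X$ on any nonempty decreasing set of admissible matrices. For large $n$ and all $t\ge1$, the probability that $G_{xx}>t$ is at most $C_0/t$, and the mean number of eigenvalues of $A$ in $(s-1/t,s)$ is at most $C_0n/t$.*

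Absence of condensation would produce the object excluded by the next lemma.

**Lemma 9.** *Assume (D) and $\theta<\langle K\rangle$, and let $q$ be large. There is no pair $(g,g')$ of positive random variables, independent of $K$, such that $\mathbb P(g>t)$ and $\mathbb P(g'>t)$ are at most $C_0/t$ for $t\ge1$ and, with $\rho=K\sqrt{gg'}$,*

$$\mathbb E[K;\rho<1]\le\theta,\qquad\mathbb E\Big[\frac{\rho}{1+\rho};\rho<1\Big]\le\frac{\alpha+\alpha^{-1}}{2q}.\tag{15}$$

*Proof.* Let $\gamma=\sqrt{gg'}$. Given $\gamma\ge1/\kappa$, the second expectation is at least $1/(4D\gamma)$. Hence $\mathbb P(1/\kappa\le\gamma\le\sqrt q)=O(q^{-1/2})$. The tail bounds give $\mathbb P(\gamma>\sqrt q)=O(q^{-1/2})$. So the first expectation is $\langle K\rangle-O(q^{-1/2})$, which exceeds $\theta$. ∎

*Proof of Theorem 2(b).* Let $\mathbf 1_{\rm c}$ be the indicator of the columns, and define

$$\chi=\frac{\mathbf 1_{\rm c}^TG\mathbf 1_{\rm c}}{n^2}=\frac s{n^2}\sum_k\frac{(\mathbf 1^T\mathbf v_k)^2}{\lambda-\lambda_k}.\tag{16}$$

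It suffices to show that $1/\chi$ is tight under $\mathbb Q$. Indeed, the terms of (16) with $\lambda-\lambda_k>L/M$ contribute $O(1/L)$. By Lemma 8, the number of remaining terms is tight, and so is $1/[n(\lambda-\lambda_1)]$. One of these terms must then have a numerator of order $M$.

Suppose that $1/\chi$ is not tight. Along a subsequence, the limit law of $\chi$ has an atom $\beta>0$ at zero. Choose $\epsilon_n\to0$ so that $\mathbb Q(\chi\le\epsilon_n)$ and $\mathbb Q(\chi\le\sqrt{\epsilon_n})$ both tend to $\beta$. Let $\mathbb Q'$ be $\mathbb Q$ conditioned on $\chi\le\epsilon_n$. This event is decreasing, so Lemma 8 applies to $\mathbb Q'$. In particular, $\|G\|=O(n)$ in probability.

Choose a row $i$ and a column $j$ uniformly, and draw $K\sim p$. With probability tending to one $X_{ij}=0$; let $X^+$ be obtained by setting this entry to $K$. The Cauchy–Schwarz and Markov inequalities give, in $\mathbb Q'$-probability,

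$$\mathbf 1^TG\mathbf 1_{\rm c}=O(n^2\sqrt{\epsilon_n}),\qquad G_{ij}=O(\sqrt{\epsilon_n}),\qquad(G\mathbf 1_{\rm c})_i+(G\mathbf 1_{\rm c})_j=O(n\sqrt{\epsilon_n}).$$

Pass to a subsequence along which $(G_{ii},G_{jj})$ converges in law to $(g,g')$. Put $\rho=K\sqrt{G_{ii}G_{jj}}$, whose limit has no atom at one. On $\{\rho<1\}$, up to an event of vanishing probability, the rank-two resolvent formula shows that $X^+$ is admissible, that $\chi(X^+)\le\sqrt{\epsilon_n}$, and that

$$K\Big(\sqrt{G^+_{ii}G^+_{jj}}-G^+_{ij}\Big)=\frac{\rho-\rho^2}{1-\rho^2}+o(1)=\frac{\rho}{1+\rho}+o(1).$$

On the other hand, every admissible matrix satisfies

$$\sum_{i,j}X_{ij}\le sn,\qquad\sum_{i,j}X_{ij}\Big(\sqrt{G_{ii}G_{jj}}-G_{ij}\Big)\le\frac{N+M}2 .\tag{17}$$

The first inequality follows from $\|X\|<s$. For the second, test $s-A\succeq0$ on the vector $(\sqrt{G_{xx}})_x$ and use $\operatorname{tr}(s-A)G=N+M$. All summands in (17) are nonnegative.

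Independence of the entries gives, for $F\ge0$,

$$\mathbb E\sum_{X_{ij}\ne0}F(X,i,j)=(1+o(1))\,qn\,\mathbb E[F(X^+,i,j);X_{ij}=0].$$

Apply this to the summands of (17), restricted to admissible matrices with $\chi\le\sqrt{\epsilon_n}$. After division by $\mathbb P(\lambda_1<\lambda)$, both sides carry the factor $\beta$, which cancels. Thus $(g,g')$ satisfies (15), contradicting Lemma 9. ∎

## 6. Population dynamics

The fixed points of Theorem 1 are the stationary states, at infinite population size, of the following algorithm.

1. Initialise two populations of marks at $(1/s,\eta/s)$.
2. Draw a column proposal (1) from the row population. With probability $\psi$, let it replace a random member of the column population.
3. Do the same with the sides exchanged, and repeat.
4. Record the two acceptance frequencies, average $\psi_{\rm e}$ over random pairs, and evaluate (4).

Every fixed point with $\eta>0$ gives a bound $\Phi(\lambda)\le-\mathcal B(\pi)$. We do not prove that the algorithm converges or that it selects the best fixed point.

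As a check, take $K\equiv1$, $\alpha=1$ and $1<\lambda<2$. Only empty proposals, and proposals with a single leaf as input, can be accepted. As $\eta\downarrow0$, the fraction $x$ of leaves solves $x=1/(1+qx)$, and (4) gives $\Phi=q+2\log x+1-x$. A direct count of bipartite matchings gives the same value.

Theorem 3 describes the role of the factor $e^{-h^2/\omega}$. In the localised phase it disappears with the field, and the rate is given by the updates of [1] with plain rejection of $\omega\le0$. In the condensed phase it survives.

*Proof of Theorem 3(a).* Let $\pi^\eta$ maximise $\mathcal B$. By Lemma 6 and Theorem 1, $-\mathcal B(\pi^\eta)\le2e^{-3q}$ for small $\eta$. Then (13) and (4) give $a_{\rm r},a_{\rm c}\ge1-e^{-q}$. Since $\psi\le\mathbb 1\{\omega>0\}$, condition (14) holds.

By Lemma 7, $g$ is tight and $u\to0$ in probability as $\eta\downarrow0$. Take a subsequential limit. The acceptance factors are discontinuous only where $\omega=0$ or $K^2gg'=1$. These events are null because $p$ has a density. So the fixed-point equations and the three rates pass to the limit. ∎

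*Proof of Theorem 3(b).* Consider the tree of any fixed point with $\eta>0$. Let $f\ge0$ be a square-integrable function of the rooted tree, with values $f,f'$ at the ends of an edge. Using $2ff'\le f^2U'/U+f'^2U/U'$, $AU\le sU$ and (10), we obtain

$$2q\,\mathbb E[\psi_{\rm e}Kff']\le s\,\mathbb E^\star f^2 .$$

First take $f=\alpha^{-1/2}$ on rows and $f=\alpha^{1/2}$ on columns. Next take $f=\sqrt{g_o}$. With $\rho=K\sqrt{gg'}$, this second choice has $Kff'=\rho/(1-\rho^2)$ and $sg_o=1+\sum_\ell\rho_\ell^2/(1-\rho_\ell^2)$. The two choices give

$$\mathbb E[\psi_{\rm e}K]\le\theta,\qquad\mathbb E\Big[\psi_{\rm e}\frac{\rho}{1+\rho}\Big]\le\frac{\alpha+\alpha^{-1}}{2q}.$$

For fixed $g$, the law of $y=K^2g$, weighted by $y$, has density

$$\tfrac12Kp(K)\le\tfrac12\kappa D\,\mathbb 1\{y\le\kappa^2g\}.\tag{18}$$

By (10) and $\psi_{\rm e}\le1$, the sum $S=s-1/g_o$ therefore satisfies $\mathbb E_{\Pi_\bullet}[S\varphi(S)]\le\frac12q_\bullet\kappa D\int\varphi$ for all $\varphi\ge0$. Hence $\pi_\bullet(g>t)\le C_0/t$ for $t\ge1$.

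If $u\to0$ on both sides, then $\psi_{\rm e}-\mathbb 1\{\rho<1\}\to0$ in probability. A subsequential limit of $(g,g')$ would then contradict Lemma 9. ∎

## 7. The dense limit

**Proposition 10.** *For any law $p$ on $(0,\kappa]$ and any $\theta>0$,*

$$\lim_{q\to\infty}\frac{\Phi(\theta^2q^2)}q=I(\theta):=\sup_{t\ge0}\big\{1-\langle e^{-tK}\rangle-t\theta\big\}.$$

*Proof.* By (7) and the continuity of $I$, it suffices to estimate $\mathbb P(\lambda_1<\theta^2q^2)$. The first inequality of (17) and Chernoff's bound show that it is at most $e^{-qnI(\theta)+o(n)}$. For $\theta>\langle K\rangle$, Lemma 6 supplies the matching bound.

For $\theta\le\langle K\rangle$, choose $t$ so that $\theta'=\langle Ke^{-tK}\rangle$ is slightly below $\theta$. Let $\mathbb P_t$ be the ensemble whose nonzero entries have the sub-probability law $(q/n)e^{-tK}p(dK)$. By Lemma 6, admissibility has $\mathbb P_t$-probability at least $\exp(-ne^{-q})$ for large $q$. The event $\sum X_{ij}<(\theta'-\epsilon)qn$ has the much smaller probability $O(e^{-c_\epsilon qn})$. Outside this event,

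$$\frac{d\mathbb P}{d\mathbb P_t}\ge\exp\Big(-qn\big[1-\langle e^{-tK}\rangle-t(\theta'-\epsilon)\big]-O(1)\Big).$$

Let $n\to\infty$, then $q\to\infty$, and finally $\epsilon\to0$ and $\theta'\to\theta$. ∎

The function $I$ vanishes exactly for $\theta\ge\langle K\rangle$. Its threshold is thus the dense-limit eigenvalue $q^2\langle K\rangle^2$ of [1]. For $K\equiv1$ and $\theta<1$, it equals $\theta\log\theta-\theta+1$. This is the cost of uniformly lowering the edge density, as in [5, 7].

## 8. Summary and conclusions

We replaced the degree caps of the diluted Wishart ensemble by conditioning on $\lambda_1<\lambda$. For positive bounded weights, the exponential cost is given by (5) at every continuity point, at any connectivity and aspect ratio. The distributional equations of [1], with rejection added, therefore have a meaning at every $\lambda$.

Under (D) and at large fixed connectivity, a bound well above $q^2\langle K\rangle^2$ leaves a localised eigenvector at the top of the spectrum. A bound well below this value produces a delocalised eigenvector at distance $O(1/M)$ from $\lambda$, and a field $u$ that persists as $\eta\downarrow0$.

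We have not shown that a single critical value of $\lambda$ separates the two phases at fixed $q$. Uniqueness of the maximising fixed point also remains open, as does the case of weights of both signs, where the resolvent is no longer entrywise nonnegative.

## Appendix A. Proof of Lemma 7

Choose $\epsilon<1/4$ with $\langle K\rangle<(1-3\epsilon)\theta$, and put $a=1-e^{-cq}$. Here $\mathbb P$ and $\mathbb E$ refer to proposals before rejection, and $S=s-\omega$. "Small" means exponentially small in $q$, uniformly in $s,\eta$ and $\pi$. By (14), $\mathbb P(S\ge s)\le e^{-cq}$.

**Tail of $S$.** Choose a constant $\gamma>0$, independent of $q$, with $4\kappa^2\gamma q_\bullet\le\epsilon s$ on both sides. Let $\beta_\bullet=\pi_\bullet(g>\gamma)$. By (14), a column proposal has $S>s-1/\gamma$ with probability at least $\beta_{\rm c}/2$. Adding $j=\lceil4/(\kappa\gamma)^2\rceil$ further inputs with $K>\kappa/2$ and $g>\gamma$ then makes $S\ge s$.

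The law of $d+j$ has density $d(d-1)\cdots(d-j+1)/q_{\rm c}^j$ with respect to that of $d$, and this density is bounded in $L^2$. The Cauchy–Schwarz inequality gives $\beta_{\rm c}\beta_{\rm r}^j=O(e^{-cq/2})$. So one of $\beta_{\rm r},\beta_{\rm c}$ is small.

Suppose that $\beta_\circ$ is small. Except with small probability, a proposal on side $\bullet$ has $d\le2q_\bullet$ and all $g_\ell\le\gamma$, so that $S\le\epsilon s/2$. By (14), $\beta_\bullet$ is then small too. Thus $\beta_\bullet$ and $\mathbb P(S>\epsilon s/2)$ are small on both sides.

**Density of $\omega$.** With $y=K^2g$ an independent extra input, Mecke's formula gives $\mathbb E[S\varphi(S)]=q_\bullet\mathbb E[y\varphi(S+y)]$. By (18), the density of $S$ at $z>0$ is at most

$$\frac{q_\bullet\kappa D}{2z}\,\mathbb P(S+\kappa^2g\ge z).$$

So the density of $\omega$ on $(-\infty,(1-\epsilon)s]$ is bounded by a small number $\Delta$. With (14), this proves the first bound of the lemma.

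**Response to the field.** For $(g,u)\sim\pi_\bullet$ and an independent $K$, define the measures

$$\xi_\bullet(dt)=\mathbb E[u/g;\ 1/g\in dt],\qquad\Xi_\bullet(dy)=\mathbb 1\{y<s\}\,\mathbb E[Ku;\ K^2g\in dy].$$

Primes will denote their densities. Let $m_\bullet$ be the mass of $\Xi_\bullet$, and let $b_\bullet=\operatorname{ess\,sup}_{y\ge\epsilon s}y\,\Xi'_\bullet(y)$. Both are finite, by (18) and the integrability of $u$.

For $\varphi\ge0$ supported in $(0,s]$, (14) and Mecke's formula give

$$a\int\varphi\,d\xi_\bullet\le\eta\,\mathbb E\varphi(\omega)+q_\bullet\int\mathbb E\varphi(\omega-y)\,\Xi_\circ(dy).$$

Thus the mass of $\xi_\bullet$ is at most $W=(\eta+q_\bullet m_\circ)/a$. Splitting according to whether $\omega\le(1-\epsilon)s$, we also find

$$\xi'_\bullet(t)\le\Delta W+\frac{q_\bullet b_\circ}{a[(1-\epsilon)s-t]}\qquad\text{for }t\le(1-2\epsilon)s.\tag{19}$$

Now use $\int\varphi\,d\Xi_\bullet=\big\langle\int(K/t)\,\varphi(K^2/t)\,\xi_\bullet(dt)\big\rangle$ for $\varphi$ supported in $(0,s)$. For $\epsilon s\le y<s$, this gives $y\,\Xi'_\bullet(y)=\langle K\xi'_\bullet(K^2/y)\rangle$, where $K^2/y\le\epsilon s$. Hence

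$$b_\bullet\le\langle K\rangle\Big(\Delta W+\frac{q_\bullet b_\circ}{a(1-2\epsilon)s}\Big).$$

For the mass, integrate over $t>K^2/s$ and split at $(1-2\epsilon)s$:

$$m_\bullet\le\frac{\langle K\rangle W}{(1-2\epsilon)s}+\Big\langle K\log\frac{s^2}{K^2}\Big\rangle\Big(\Delta W+\frac{q_\bullet b_\circ}{a\epsilon s}\Big).$$

The logarithmic average is $O(\log q)$ and $\Delta$ is small. So, for large $q$, the combination $V_\bullet=m_\bullet+qb_\bullet$ satisfies

$$V_\bullet\le\frac{\langle K\rangle}{(1-3\epsilon)s}\,(\eta+q_\bullet V_\circ).$$

Since $q_{\rm r}q_{\rm c}=q^2$ and $q\langle K\rangle<(1-3\epsilon)s$, applying this on both sides gives $V_\bullet\le C\eta$. Therefore $\xi_\bullet$ has mass at most $C\eta$ and, by (19), density at most $C\eta$ on $(0,s/2]$. Finally,

$$\int_{g\le1/\delta}u\,d\pi_\bullet=\int_{[\delta,s]}\frac{\xi_\bullet(dt)}t\le C\eta\log\frac1\delta .\qquad∎$$

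## Appendix B. Proof of Lemma 8

The conditioning set is decreasing, so the value zero is always allowed for an entry. Given all the other entries, its conditional law therefore has density at most $2Dq/n$ on $(0,\kappa]$, for large $n$.

Let $Y_1,Y_2,\dots$ be nonnegative, locally Lipschitz functions of the nonzero weights. Suppose that they are homogeneous of degree at least one in the weights at a given set of $R$ positions. Suppose also that, when one of these weights varies, they take almost every value at most twice in total.

Euler's identity gives $Y_k\le\kappa\sum_e|\partial_eY_k|$ almost everywhere, where $e$ runs over the nonzero entries among these positions. Changing variables in each weight, we obtain, for $\varphi\ge0$,

$$\mathbb E\sum_kY_k\varphi(Y_k)\le\frac{4\kappa DqR}{n}\int\varphi .\tag{20}$$

First take the single function $Y=s-1/G_{xx}$. By the Schur complement formula, it is a quadratic form in the weights at $x$, so $R\le n\max(\alpha,\alpha^{-1})$.

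Next take the singular values of $X$, with $R\le n^2$. They satisfy the crossing condition, because $\det(z-A)$ has degree at most two in each weight and vanishes identically in that weight for only finitely many $z$.

In both cases let $\varphi$ be the indicator of $(s-1/t,s)$, on which $Y_k\ge s/2$. Then (20) gives the two bounds. ∎

## References

[1] B. Budnick, P. Forer, P. Vivo, S. Aufiero, S. Bartolucci and F. Caccioli, *Top eigenpair statistics of diluted Wishart matrices*, arXiv:2501.19280.

[2] P. Vivo, S. N. Majumdar and O. Bohigas, *Large deviations of the maximum eigenvalue in Wishart random matrices*, J. Phys. A **40** (2007) 4317.

[3] Y. V. Fyodorov and P. Le Doussal, *Topology trivialization and large deviations for the minimum in the simplest random optimization*, J. Stat. Phys. **154** (2014) 466.

[4] D. Venturelli, P. Le Doussal, G. Schehr and P. Vivo, *Replica approach to top-eigenvalue large deviations: localization transition in diluted Gaussian Wigner matrices*, arXiv:2612.28397.

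[5] B. B. Bhattacharya, S. Bhattacharya and S. Ganguly, *Spectral edge in sparse random graphs: upper and lower tail large deviations*, arXiv:2004.00611.

[6] S. Ganguly and K. Nam, arXiv:2102.08364; S. Ganguly, E. Hiesmayr and K. Nam, *Spectral large deviations of sparse random matrices*, arXiv:2206.06954.

[7] N. A. Cook and A. Dembo, *Large deviations of subgraph counts for sparse Erdős–Rényi graphs*, arXiv:1809.11148.

[8] C. Bordenave and P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Relat. Fields **163** (2015) 149.

[9] I. Pérez Castillo and F. L. Metz, *Large-deviation theory for diluted Wishart random matrices*, Phys. Rev. E **97** (2018) 032124.

[10] V. A. R. Susca, P. Vivo and R. Kühn, *Top eigenpair statistics for weighted sparse graphs*, arXiv:1903.09852.

[11] D. Tapias et al., *Localization and top eigenvalue detection*, arXiv:2507.07310.

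[12] O. Rivoire, *The cavity method for large deviations*, J. Stat. Mech. (2005) P07004.

[13] M. Aizenman, R. Sims and S. L. Starr, *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B **68** (2003) 214403.

[14] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B **44** (1981) 9.

[15] O. Penrose and L. Onsager, *Bose–Einstein condensation and liquid helium*, Phys. Rev. **104** (1956) 576.

[16] J. B. Shearer, *On the distribution of the maximum eigenvalue of graphs*, Linear Algebra Appl. **114/115** (1989) 17.

[17] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. **56** (1960) 13.
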